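# From Three Clusters to Arbitrary Patterns: A Sharp Threshold for Symmetry-Breaking in Small Inhibitory Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual inhibition can split a population of identical neurons into clusters. We ask how many clusters a time-dependent stimulus can sustain when all the neurons receive the same stimulus. We study the all-to-all firing-rate model of Fasoli, Cattani and Panzeri, in which symmetry-breaking requires a dimensionless inhibition $\kappa>1$. For populations of at least four neurons we find a second sharp threshold, $\kappa_*=5\sqrt5/8$, which becomes $3/2$ for the logistic activation function. For $\kappa\le\kappa_*$, every common input drives initially distinct neurons toward at most two clusters and one solitary neuron. For $\kappa>\kappa_*$, every cluster pattern is stabilized by some smooth periodic stimulus, with no restriction on its amplitude, waveform or period. In this regime we also determine the large-fluctuation limits of the functional connectivity of an isolated population, for independent noise in the linear approximation. They are exactly the correlation matrices with a nonzero nonnegative null vector. As a by-product, the driven Curie–Weiss equation has at most three periodic solutions for every smooth periodic field if and only if $\beta\le3/2$. Beyond this value no bound holds uniformly in the field.

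## Author Summary

A stimulus that reaches all the neurons of a homogeneous population in the same way seems a poor tool for telling them apart. In a standard rate model, this intuition is correct up to a precise strength of inhibition: the neurons form at most three groups, however complicated the stimulus is. Just above that strength, a suitably designed rhythm can hold them in any grouping. It can also shape their correlations very freely, although the wiring never changes.

## 1 Introduction

The functional connectivity of a circuit depends on its stimuli as well as on its anatomy. Fasoli, Cattani and Panzeri [1] quantified this dependence for small networks of homogeneous populations under constant stimuli. A distinctive feature of their theory is the *branching point*, where identical inhibitory neurons separate spontaneously [2]. There the fluctuations of a population of $N$ neurons diverge, and all its pairwise correlations tend to $-1/(N-1)$.

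How far can this symmetry-breaking go? At an equilibrium the answer is simple. All the potentials solve the same cubic-like equation, so they take at most three values. The bifurcation analyses [2–4] accordingly concern equilibria and oscillations with few clusters. However, the model allows time-dependent stimuli, and a population inside a larger network may receive a time-dependent input even when the stimuli are constant. To our knowledge, it has not been asked which patterns and correlations such an input can produce.

The closest results concern the scalar equation $\dot x=f(x)+u(t)$ with periodic $u$. It has at most three periodic solutions when $f'''<0$, by a classical argument going back to Pliss [5]. In contrast, Lins Neto [6] found cubic equations with time-dependent coefficients and arbitrarily many periodic solutions. Neither result covers an additively forced sigmoid, whose third derivative changes sign. For the sinusoidally driven Curie–Weiss equation, Berkolaiko and Grinfeld [7] exhibited five periodic solutions. See [8] for its phase diagram and [9] for multistability in forced neural equations. Recently Hu and Chen [10] obtained seven periodic solutions for a sinusoidally forced piecewise-linear sigmoid.

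In this work we allow every waveform and locate exactly where the bound of three fails. Above that point we stabilize every pattern in the coupled population, whatever its size. For $N\ge3$ we also prove that its period maps are locally universal in dimension $N-1$. We then characterize the limits of its functional connectivity.

Several ingredients come from earlier work. Our Lyapunov function is the trigonometric cross-ratio that is conserved in arrays of identical phase oscillators [11], whose attractors were classified in [12]. The constructions use fast switching and Lie brackets, as in geometric control [13] and the control of ensembles [14]. Controllability of *generic* equivariant systems is proved in [15]. Here the vector fields are prescribed, and stability requires us to control their derivatives too.

In Sec. 2 we define the model and the quantities of interest. Sec. 3 contains the results, and Sec. 4 discusses their scope. Two technical lemmas are proved in the Supplementary Materials.

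## 2 Materials and Methods

### 2.1 The Inhibitory Population

Consider one inhibitory population of the model in [1], with $N\ge2$ neurons and no self-connections. Its parameters are the membrane time constant $\tau$, the weight $J_{II}<0$, the in-degree $M_I$, and the parameters $\nu^{\max},\Lambda,V^T$ of the activation function. We put $x_i=\frac\Lambda2(V_i-V^T)$ and measure time in units of $\tau$. Without noise the equations become

$$\dot x_i=-x_i-\kappa\sum_{j\ne i}S(x_j)+I(t),\qquad \kappa=\frac{\tau|J_{II}|\nu^{\max}\Lambda}{4M_I}.\tag{1}$$

The branching-point condition of [1] is $\kappa>1$. We treat both the algebraic activation function of [1] and the logistic one:

$$S(x)=\frac{x}{\sqrt{1+x^2}}\qquad\text{or}\qquad S(x)=\tanh x .$$

In either case $S'''$ has a unique positive zero $a_*$, given by $a_*=1/2$ or $\tanh^2a_*=1/3$. We define

$$\kappa_*=\frac1{S'(a_*)}=\begin{cases}5\sqrt5/8\approx1.398&\text{(algebraic)},\\ 3/2&\text{(logistic)}.\end{cases}$$

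Unless stated otherwise, the population is isolated and $I$ is the stimulus. With $f(x)=-x+\kappa S(x)$, Eq. (1) implies

$$x_i(t)=x_i(0)+\int_0^tf(x_i(s))\,ds+U(t),\tag{2}$$

where $U$ is continuous and does not depend on $i$. Eq. (2) remains true inside any multi-population network of [1]. It also holds pathwise when the noise within the population is perfectly correlated.

### 2.2 Cluster Patterns and Functional Connectivity

A *cluster* is a maximal set of neurons with the same potential. The *pattern* of a state is the list of its cluster sizes, in order of increasing potential. There are $2^{N-1}$ patterns. Solutions of Eq. (2) cannot cross, so the pattern is constant along a trajectory.

For a smooth $T$-periodic stimulus, let $\mathcal P:x(0)\mapsto x(T)$ be the period map. It commutes with permutations of the neurons. A *stable response* is a $T$-periodic solution such that $M=D\mathcal P(x(0))$ has spectral radius less than one. The period need not be minimal, so equilibria and subharmonics are included.

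As in [1], we measure functional connectivity in the linear approximation. Add independent white noises of intensity $\sigma$ to Eq. (1), and let $\Phi(t,s)$ be the propagator of the equation linearized along a stable response. After transients, the trial-to-trial covariance at phase zero of the stimulus is $\sigma^2\Sigma$, where

$$\Sigma=\int_{-\infty}^0\Phi(0,t)\Phi(0,t)^\top dt=\sum_{k\ge0}M^kG(M^k)^\top,\qquad G=\int_0^T\Phi(T,t)\Phi(T,t)^\top dt.\tag{3}$$

Other phases are obtained by shifting the stimulus. The correlations are $\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$.

For fixed $N$ and $\kappa$, we call a correlation matrix *critical* if it is the limit of these correlations along a sequence of stimuli and stable responses with $\min_i\Sigma_{ii}\to\infty$. The critical matrices form a closed set. The branching point supplies the one with off-diagonal entries $-1/(N-1)$.

## 3 Results

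### 3.1 Collapse to Three Clusters

**Theorem 1.** *Let $0<\kappa\le\kappa_*$. For every continuous $U$, any four solutions $x_1<x_2<x_3<x_4$ of Eq. (2) satisfy*

$$(x_2-x_1)(x_4-x_3)\to0\qquad(t\to\infty).$$

*Consequently, the distance of the population from the set of states with at most three clusters tends to zero. If the initial potentials are distinct, the same holds for the set of states with patterns*

$$(N),\qquad(p,q),\qquad(p,1,q).\tag{4}$$

*Every stable response has one of the patterns (4).*

*Proof.* Put $\omega=\sqrt{8/5}$ in the algebraic case and $\omega=1$ in the logistic case. We first show that

$$S'''+4\omega^2S'\le4\omega^2/\kappa_*,\quad\text{with equality only at }\pm a_*.\tag{5}$$

In the algebraic case let $s=(1+x^2)^{-1/2}$. The left side is $\frac{32}5s^3+12s^5-15s^7$, whose $s$-derivative is $3s^2(\frac45-s^2)(35s^2+8)$. Its maximum is therefore at $s^2=4/5$, namely at $x=\pm a_*$. In the logistic case the left side is $\frac83-6(S'-\frac23)^2$. This proves (5). It follows that

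$$h=f'''+4\omega^2f'$$

is nonpositive, has at most two zeros, and tends to $-4\omega^2$ at infinity.

Next we bound the spread $d=x_4-x_1$. Since $S'$ is even and decreases on $[0,\infty)$,

$$\dot d\le-d+2\kappa S(d/2).\tag{6}$$

In the algebraic case the right side is at most $-(1-\kappa/\sqrt2)d$ for $d\ge2$, and $\kappa_*<\sqrt2$. In the logistic case it is at most $3-d$. Thus eventually $d\le d_0$, with $d_0=2$ or $d_0=3.1$ respectively. In both cases $\omega d_0<\pi$, so for large times we can define

$$\rho=\frac{\sin\omega(x_2-x_1)\,\sin\omega(x_4-x_3)}{\sin\omega(x_3-x_2)\,\sin\omega(x_4-x_1)}>0.$$

The differences $x_j-x_i$ are $C^1$, and $U$ cancels from their derivatives. We may therefore compute $\dot\rho$ at a given instant as if $\dot x_i=f(x_i)$. Freeze $c=(x_1+x_4)/2$ and put $z(x)=\tan\omega(x-c)$. Then $\rho$ is the corresponding ordinary cross-ratio of the points $z_i=z(x_i)$. These move by $\dot z=F(z)$, where $F(z(x))=z'(x)f(x)$. Using $z'=\omega(1+z^2)$, three differentiations give

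$$F'''(z(x))=h(x)/z'(x)^2 .$$

In terms of divided differences,

$$\begin{aligned}\frac{d}{dt}\log\rho&=F[z_1,z_2]+F[z_3,z_4]-F[z_2,z_3]-F[z_1,z_4]\\&=(z_3-z_1)(z_4-z_2)\,F[z_1,z_2,z_3,z_4].\end{aligned}\tag{7}$$

By the Hermite–Genocchi formula, the last factor is one sixth of the average of $F'''(\sum_i\theta_iz_i)$ over the simplex of weights $\theta$. It is therefore negative whenever $z_1<z_4$. It depends continuously on $c$ and the three gaps, including at $c=\pm\infty$ and at $x_2=x_3$. By compactness, for each $\eta>0$ the expression (7) is bounded above by a negative constant whenever both outer gaps are at least $\eta$.

Suppose that the product of the outer gaps does not tend to zero. Then for some $\eta>0$ both exceed $2\eta$ at a sequence of times $t_n\to\infty$. The gaps have bounded derivatives, so both exceed $\eta$ on a set of times of infinite measure. Eq. (7) gives $\rho\to0$. But at the times $t_n$ the numerator of $\rho$ is bounded away from zero and its denominator is at most one. This is a contradiction.

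Applying the result to consecutive clusters shows that the product of any two nonadjacent gaps tends to zero. Hence, for each $\eta$, at large times at most two gaps exceed $\eta$, and if two do then they are adjacent. This proves both distance statements. Finally, a stable response attracts a trajectory with distinct potentials. Being periodic, it must have a pattern in (4). ∎

For $\kappa\le1$, Eq. (6) applied to any pair of neurons gives complete synchronization. For $\kappa>1$, every pattern $(p,q)$ is already stable under some constant stimulus. Indeed, place the neurons at the nonzero roots $\pm b$ of $f$ and take $I=\kappa\sum_jS(x_j)$. The Jacobian $f'(b)\mathrm{Id}-\kappa S'(b)\mathbf 1\mathbf 1^\top$ is then negative definite, where $\mathbf 1=(1,\dots,1)^\top$.

### 3.2 Arbitrary Patterns

Let $H=\{y\in\mathbb R^N:\sum_iy_i=0\}$, and let $\Pi$ be the orthogonal projection onto $H$.

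**Theorem 2.** *Let $\kappa>\kappa_*$.*

*(a) For every $N\ge2$ and every pattern, some smooth periodic stimulus has a stable response with that pattern.*

*(b) Let $N\ge3$, and let $\Theta$ be the time-one map of a smooth, compactly supported, time-dependent vector field on $H$. For every closed ball $K\subset\mathbb R^N$ and every $\eta>0$, there are a smooth periodic stimulus, a point $x^0$ and a scale $r>0$ such that*

$$z\mapsto r^{-1}\big(\mathcal P(x^0+rz)-x^0\big)$$

*is within $\eta$ of $\Theta\circ\Pi$ in $C^1(K)$.*

Thus each of the $2^{N-1}-2N+2$ patterns outside (4) can be stabilized if and only if $\kappa>\kappa_*$. The pattern $(1,\dots,1)$ gives $N!$ coexisting stable responses, one for each ranking of the neurons.

The proof uses a stimulus that holds the population, on average, near a highly degenerate branching point. The mean potential relaxes quickly. The differences follow a slow system that we can choose from the family

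$$\frac{dy}{ds}=\sum_{k=1}^4u_k(s)Y_k(y),\qquad Y_k(y)=\Pi(y_1^k,\dots,y_N^k)^\top,\qquad y\in H.\tag{8}$$

A *program* is a piecewise constant function $u:[0,L]\to\mathbb R^4$. Let $\Psi$ be its time-$L$ map. Along the solution starting at $y$, let $M_y(s)$ be the linearized propagator from $s$ to $L$, and put

$$G_u(y)=\int_0^LM_y(s)M_y(s)^\top ds.$$

Operators on $H$ are extended by zero on $\mathbf 1$.

**Lemma 1.** *Let $\kappa>\kappa_*$. Fix a program and a closed ball $K\subset\mathbb R^N$ such that $\Psi$ is defined on $\Pi K$. There are smooth stimuli with periods $T_n\to\infty$ and numbers $\epsilon_n\downarrow0$ such that*

$$\epsilon_n^{-1}\mathcal P_n(\epsilon_nz)\to\Psi(\Pi z)\ \text{ in }C^1(K),\qquad \frac L{T_n}G_n(\epsilon_nz)\to G_u(\Pi z)\ \text{ uniformly on }K.$$

*Here $G_n(x)$ is the integral $G$ of Eq. (3) along the solution starting at $x$.*

Let $\mathfrak g$ be the real Lie algebra generated by $Y_1,\dots,Y_4$, with bracket $[X,Y]=DY\,X-DX\,Y$.

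**Lemma 2.** *Let $y\in H$.*

*(a) Some $Z\in\mathfrak g$ satisfies $Z(y)=0$ and $DZ(y)=-\mathrm{Id}_H$.*

*(b) If the coordinates of $y$ are distinct, the value and the derivative at $y$ of a field in $\mathfrak g$ can be prescribed arbitrarily.*

*(c) If moreover $N\ge3$, then $\mathfrak g$ is $C^2$-dense in the smooth vector fields on some closed ball of $H$ around $y$.*

We also use the standard product formulas for flows of analytic vector fields [16, Sec. 4.8]:

$$e^{X+Y}=\lim_n\big(e^{X/n}e^{Y/n}\big)^n,\qquad e^{[X,Y]}=\lim_n\big(e^{-Y/\sqrt n}e^{-X/\sqrt n}e^{Y/\sqrt n}e^{X/\sqrt n}\big)^n.$$

They hold in $C^1$ on compact subsets of the domain of the left side. By induction on sums and brackets, $e^X$ is a $C^1$ limit of program maps on such sets, for every $X\in\mathfrak g$.

*Proof of Theorem 2.* (a) Choose $y\in H$ with the required pattern, and take $Z$ from Lemma 2(a). The map $e^Z\circ\Pi$ fixes $y$, with derivative $e^{-1}\Pi$. By the product formulas and Lemma 1, it is a $C^1$ limit near $y$ of rescaled period maps. A sufficiently close one has a unique fixed point in a small ball around $y$, and this fixed point is stable. By uniqueness, it is invariant under every permutation that fixes $y$. By closeness, it retains the strict inequalities between the coordinates of $y$. It therefore has the required pattern.

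(b) Take $y$ and the ball from Lemma 2(c). Conjugate by $z\mapsto y+r_0z$, with $r_0$ so small that $\Pi K$ and the support of the given field are mapped into the interior of that ball. Freeze the field on short time intervals, and approximate each frozen field by an element of $\mathfrak g$. The composition of the resulting flows approximates the conjugate of $\Theta$ in $C^1$. The product formulas and Lemma 1 now give the claim, with $x^0=\epsilon_ny$ and $r=\epsilon_nr_0$. ∎

Part (a) extends to any multi-population network of [1] that contains our population. Give every other population $\alpha$ a constant stimulus $I_\alpha\to-\infty$, and write its potentials as $\tau_\alpha I_\alpha+w_j$. Its firing rates tend to zero in $C^1$ for bounded $w_j$. In the limit our population obeys Eq. (1), and each $w_j$ obeys a stable linear equation driven by it. The stable response persists for large finite $|I_\alpha|$, and the same uniqueness argument preserves its pattern.

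### 3.3 Functional Connectivity at Large Fluctuations

**Theorem 3.** *Consider an isolated population with independent noise, in the linear approximation (3).*

*(a) For every $\kappa>0$, each critical matrix $C$ satisfies $Cv=0$ for some nonzero vector $v$ with nonnegative entries.*

*(b) If $\kappa>\kappa_*$, every correlation matrix with such a null vector is critical.*

*(c) If $\kappa\le\kappa_*$ and $N\ge4$, each critical matrix is invariant under the exchange of some pair of neurons. In particular, the conclusion of (b) fails.*

*Proof.* (a) Along a stable response the Jacobian is $-\mathrm{Id}-B(t)$, where $B(t)$ has nonnegative entries. Solve the adjoint equation $\dot\ell=\ell+B^\top\ell$ on $[-R,0]$. Start from a positive multiple of $\mathbf 1$, chosen so that $|\ell(0)|=1$. Then $\Phi(0,t)^\top\ell(0)=\ell(t)$. The entries of $e^{-t}\ell(t)$ are nonnegative and nondecreasing, so

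$$\int_{-R}^0|\Phi(0,t)^\top\ell(0)|^2dt\le\int_{-R}^0e^{2t}dt\le\frac12 .$$

Letting $R\to\infty$ along a subsequence gives a nonnegative unit vector $\ell$ with $\ell^\top\Sigma\ell\le1/2$. Let $v$ be the unit vector proportional to $(\ell_i\sqrt{\Sigma_{ii}})_i$. The correlation matrix $C$ of $\Sigma$ satisfies

$$v^\top Cv\le\frac1{2\min_i\Sigma_{ii}}.$$

Compactness and positive semidefiniteness give the claim in the limit.

(b) Write $C$ as the Gram matrix of unit vectors $e_i$, so that $\sum_iv_ie_i=0$. Relabel so that $v_1>0$. For small $\theta>0$, put $w_i=(v_i+\theta)e_i$ for $i\ge2$ and $w_1=-\sum_{i\ge2}w_i$. The correlations of the Gram matrix of the $w_i$ tend to $C$ as $\theta\to0$. We may also add an arbitrarily small positive multiple of $\Pi$ to this Gram matrix. By closedness, it suffices to treat the correlation matrix of a symmetric $\Gamma$ that annihilates $\mathbf 1$ and is positive definite on $H$.

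Put $M_0=\eta\Gamma^{1/2}$ with $\eta$ small, and choose $y\in H$ with distinct coordinates. Lemma 2(b) gives $X\in\mathfrak g$ with $X(y)=0$ and $DX(y)=\log(M_0|_H)$. Hence some program has a stable fixed point whose derivative $M$ is as close to $M_0$ as we wish.

Precede this program by a pause $u=0$ of length $R$. Its map is unchanged, while $G_u$ at the fixed point increases by $RMM^\top$. Therefore

$$\Sigma_R:=\sum_{k\ge0}M^kG_u(M^k)^\top=R\sum_{k\ge1}M^k(M^k)^\top+O(1)\qquad(R\to\infty).$$

For fixed $R$, Lemma 1 and Eq. (3) give stable responses with $(L/T_n)\Sigma_n\to\Sigma_R$. The diagonal of $\Sigma_R$ is positive and $T_n\to\infty$, so the correlation matrix of $\Sigma_R$ is critical. Now let $R\to\infty$, then $M\to M_0$, and finally $\eta\to0$. Since $\sum_{k\ge1}M_0^{2k}=\eta^2\Gamma+O(\eta^4)$, closedness proves (b).

(c) By Theorem 1, each stable response has two neurons in one cluster, and exchanging them preserves $\Sigma$. Along a subsequence the pair is the same. On the other hand, take $C_{ij}=\cos(\theta_i-\theta_j)$ with generic angles $\theta_i$ close to $2\pi i/N$. This matrix has a nonnegative null vector and is invariant under no exchange. ∎

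For example, above threshold the all-to-all circuit can approach the ring-like connectivity $C_{ij}=\cos(2\pi(i-j)/N)$. It can also make $N-1$ mutually inhibiting neurons almost perfectly positively correlated, with the last neuron anti-correlated to them.

### 3.4 The Forced Scalar Equation

**Corollary.** *Consider $\dot x=-x+\kappa S(x)+u(t)$. Over all smooth periodic $u$, of any period, the supremum of the number of periodic solutions is*

$$1\ \text{ for }0<\kappa\le1,\qquad3\ \text{ for }1<\kappa\le\kappa_*,\qquad\infty\ \text{ for }\kappa>\kappa_* .$$

*The same holds for the driven Curie–Weiss equation $\dot m=-m+\tanh(\beta(m+b(t)))$ over all smooth periodic fields $b$, with thresholds $\beta=1$ and $\beta=3/2$.*

*Proof.* The upper bounds follow from Eq. (6) and Theorem 1, and $u=0$ attains them. For $\kappa>\kappa_*$ and any $N$, take a response with pattern $(1,\dots,1)$. Its coordinates are $N$ distinct periodic solutions for $u=I-\kappa\sum_jS(x_j)$.

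The substitution $x=\beta(m+b)$ turns the Curie–Weiss equation into the logistic case, with $\kappa=\beta$ and $u=\beta(b+\dot b)$. Every smooth periodic $u$ arises from a smooth periodic $b$. ∎

These solutions are isolated, since the scalar period map is analytic and is not the identity.

## 4 Discussion

### 4.1 Two Thresholds for Symmetry-Breaking

The condition $\kappa>1$ of [1,2] decides whether the symmetry can break. For $N\ge4$, the condition $\kappa>\kappa_*$ decides whether it can break completely in a stable response. It holds precisely when the interval where $f'>0$ contains the inflection points $\pm a_*$ of the gain $S'$.

For $S=\tanh$, the value $3/2$ is also the tricritical inverse temperature of the mean-field Ising model in a symmetric two-valued random field [17]. Rapid alternation between $\pm a_*$ averages the sigmoid just as that field does. Theorem 1 shows that no waveform lowers the threshold.

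The parameters of [1] give $\kappa=17/9>\kappa_*$, although the examples there have only two inhibitory neurons. At fixed $J_{II}$, $\kappa$ decreases with the in-degree, so this regime is a feature of small circuits.

### 4.2 Future Directions

Our constructions are existence proofs. They use large, rapidly varying stimuli with long periods, and they produce clusters that are close together. In Theorem 3 the noise is linearized before the stimulus is varied, and the correlations are measured at one phase. It remains to quantify what bounded stimuli can achieve at a fixed noise level. We have also not determined which patterns $(p,1,q)$ can be stabilized for $1<\kappa\le\kappa_*$.

## Supplementary Materials

Sec. S1 proves Lemma 1. Sec. S2 proves Lemma 2(a,b), and Sec. S3 proves Lemma 2(c).

### S1 Reduction to the Slow System

**Averaged activation functions.** Put $\phi_a(\xi)=\kappa[S(a+\xi)-S(a)]$, and call a finite convex combination of these functions a *profile*. Profiles vanish at zero and have uniformly bounded fifth derivatives. We claim that their vectors of first four derivatives at zero fill a neighborhood of $(1,0,0,0)$.

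Otherwise, convex separation gives a nonzero $\ell\in\mathbb R^4$ such that

$$\kappa\sum_{k=1}^4\ell_kS^{(k)}(a)\le\ell_1\qquad\text{for all }a.$$

Letting $a\to\infty$ gives $\ell_1\ge0$. Averaging over $a=\pm a_*$ gives $\ell_1\kappa/\kappa_*\le\ell_1$, so $\ell_1=0$. The function $\ell_2S''+\ell_3S'''+\ell_4S^{(4)}$ is then nonpositive with integral zero, so it vanishes. The Fourier transform of $S'$ is nonzero near the origin, which forces $\ell=0$. This contradiction proves the claim. It is the only place where the construction uses $\kappa>\kappa_*$.

**Fast switching.** Given a smooth $T$-periodic function $a(t)$ with $a(0)=0$, choose

$$I=\dot a+a+(N-1)\kappa S(a).$$

Then $\xi=x-a\mathbf 1$ satisfies

$$\dot\xi_i=-\xi_i-\sum_{j\ne i}\phi^t(\xi_j)\tag{S1}$$

with $\phi^t=\phi_{a(t)}$, and $\xi=x$ at times $0$ and $T$.

Now let $\phi^t$ be any piecewise constant family of profiles on $[0,T]$. Let $a$ cycle increasingly fast through the finitely many shifts in each profile, with time fractions equal to their weights. Modify $a$ on a set of vanishing measure, keeping it uniformly bounded, to make it smooth and periodic with $a(0)=0$.

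The resulting vector fields are locally uniformly bounded in $C^3$. Their time integrals converge locally in $C^2$, uniformly in time, to those of Eq. (S1). Integration by parts and Gronwall's inequality give convergence of the flows and their first derivatives, uniformly on $[0,T]$ and on compact sets. This is the usual convexification argument [13, Ch. 8]. The propagators and the integrals $G$ converge too. It therefore suffices to prove Lemma 1 for Eq. (S1) with piecewise constant profiles.

**Slow motion.** Given a program, put

$$p_s(z)=\sum_{k=1}^4u_k(s)z^k,\qquad\delta=\epsilon^{7/2},\qquad s=\delta t,\qquad T=L/\delta .$$

The coefficients of the polynomial $\delta\epsilon\,p_s(\xi/\epsilon)$ are $O(\epsilon^{1/2})$. For small $\epsilon$, the claim provides profiles with fourth-order Taylor polynomial $\xi+\delta\epsilon\,p_s(\xi/\epsilon)$. By Taylor's theorem,

$$\phi^t(\epsilon z)=\epsilon\big(z+\delta p_s^\epsilon(z)\big),\qquad p_s^\epsilon-p_s=O(\epsilon^4/\delta)=O(\epsilon^{1/2})$$

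in $C^2$ on bounded sets. Write $\xi=\epsilon(y+w\mathbf 1)$ with $y\in H$. With $p^\epsilon_s$ acting on each coordinate, Eq. (S1) becomes

$$\frac{dy}{ds}=\Pi p_s^\epsilon(y+w\mathbf 1),\qquad\frac{dw}{ds}=-\frac N\delta w-\frac{N-1}N\sum_jp_s^\epsilon(y_j+w).$$

As long as the solution stays in a fixed bounded set,

$$|w(s)|\le|w(0)|e^{-Ns/\delta}+O(\delta),$$

and so $\int|w|\,ds=O(\delta)$. By Gronwall's inequality, $y$ stays within $O(\epsilon^{1/2})$ of the solution of Eq. (8). Taking the bounded set large enough, these estimates hold on all of $[0,L]$, uniformly for initial data in $K$.

The variational equations have the same structure: their coefficients are bounded, except for the damping $-N/\delta$ in the direction $\mathbf 1$. Their propagators are therefore uniformly bounded. The same two estimates show that the propagator from $s$ to $L$ equals

$$M_{y(0)}(s)+O(\epsilon^{1/2})+O\big(e^{-N(L-s)/\delta}\big).$$

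Setting $s=0$ gives the $C^1$ convergence in Lemma 1. Multiplying the propagator by its transpose and integrating, with $dt=ds/\delta$, gives the second limit. ∎

### S2 Values and Derivatives of the Generated Fields

We use the inner product $\langle v,w\rangle=N^{-1}\sum_iv_iw_i$ and the moments $m_k=N^{-1}\sum_iy_i^k$. Define $Y_k$ as in Eq. (8) for all $k\ge0$. On $H$ we have $Y_0=0$, $m_1=0$ and $dm_k=k\langle Y_{k-1},\cdot\rangle$. Direct differentiation gives, for $a,b\ge1$,

$$[Y_a,Y_b]=(b-a)Y_{a+b-1}-b\,m_aY_{b-1}+a\,m_bY_{a-1}.\tag{S2}$$

For a polynomial $p$, the field $\Pi p(y)$ is a constant linear combination of the $Y_k$. Its derivative is $\Pi\,\mathrm{diag}(p'(y_i))$. If $y$ has at most two clusters, a cubic $p$ can take arbitrary values and slopes at the cluster positions. This proves (a) for such points, and (b) for $N=2$.

From now on fix $y$ with at least three clusters. The vectors $Y_k(y)$ span the space $W$ of vectors of $H$ that are constant on each cluster. Let $P$ be the plane spanned by $Y_1(y)$ and $Y_2(y)$, and let $Q$ be its orthogonal complement in $W$. Operators on these subspaces are extended by zero on their orthogonal complements. The differential at $y$ of any polynomial in the moments vanishes on $W^\perp$.

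The set

$$\mathfrak l=\{DX(y):X\in\mathfrak g,\ X(y)=0\}$$

is a Lie algebra of operators on $H$. We use the following rule, where the $\psi_j$ are functions:

$$Z_j\in\mathfrak g\ \text{ and }\ \sum_j\psi_jZ_j\in\mathfrak g\quad\Longrightarrow\quad\sum_jZ_j(y)\otimes d\psi_j(y)\in\mathfrak l.\tag{S3}$$

To prove it, differentiate $\sum_j(\psi_j-\psi_j(y))Z_j\in\mathfrak g$ at $y$.

**Step 1: a triangular family.** Put $X_k=Y_k$ for $1\le k\le3$, and $X_{k+1}=[Y_2,X_k]/(k-2)$ for $k\ge3$. Each $X_k$ belongs to $\mathfrak g$ and is homogeneous of degree $k$. We claim that

$$X_k=\sum_{j=1}^k\psi_{kj}Y_j,\qquad\psi_{kk}=1,\qquad\sum_jY_j(\psi_{kj})=0,\tag{S4}$$

where the $\psi_{kj}$ are polynomials in the moments. This is clear for $k\le3$. By Eq. (S2),

$$[Y_2,\psi Y_j]=Y_2(\psi)Y_j+(j-2)\psi Y_{j+1}-jm_2\psi Y_{j-1}+2m_j\psi Y_1 .$$

Differentiate each of the four coefficients along its accompanying field, and add. Since $Y_{j-1}(m_2)=2m_j$ and $Y_1(m_j)=jm_j$, the result is

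$$Y_j(Y_2\psi)+[Y_2,Y_j]\psi=Y_2(Y_j\psi).$$

Eq. (S4) follows by induction. In particular, the vectors $X_k(y)$ span $W$.

**Step 2: $\mathfrak{sl}(P)\subset\mathfrak l$.** Put $q_2=m_2$ and $q_{k+1}=Y_2(q_k)$. Since $Y_2(m_k)=k(m_{k+1}-m_2m_{k-1})$, the function $q_k$ equals $(k-1)!\,m_k$ plus a polynomial in lower moments. In particular, $q_3=2m_3$ and $q_4=6(m_4-m_2^2)$. Define

$$B_k=(k+1)q_kY_2-q_{k+1}Y_1\qquad(k\ge2).$$

Eq. (S2) gives $B_2=Y_4-[Y_2,Y_3]$ and $B_{k+1}=[Y_2,B_k]$, so $B_k\in\mathfrak g$. By (S3), $\mathfrak l$ contains

$$b_k=(k+1)Y_2\otimes dq_k-Y_1\otimes dq_{k+1},$$

where everything is evaluated at $y$.

The operator $b_2=6\big(Y_2\langle Y_1,\cdot\rangle-Y_1\langle Y_2,\cdot\rangle\big)$ generates the rotations of $P$. Conjugation by the rotation through $\pi$ therefore preserves $\mathfrak l$. Hence, if an operator on $W=P\oplus Q$ belongs to $\mathfrak l$, so do its block-diagonal and off-diagonal parts.

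The image of $b_3$ lies in $P$, so $b_3|_P\in\mathfrak l$. Its trace is $4Y_2(q_3)-Y_1(q_4)=0$. It is not skew-symmetric, because

$$\langle Y_1,b_3Y_1\rangle=-24\big[m_2(m_4-m_2^2)-m_3^2\big]<0 .$$

Here the bracket is the Gram determinant of $Y_1,Y_2$. Thus $b_2$ and $b_3|_P$ generate $\mathfrak{sl}(P)$.

**Step 3: $\mathfrak{sl}(W)\subset\mathfrak l$.** Products of elements of $\mathfrak{sl}(P)$ span $\mathrm{End}(P)$. Taking commutators, we see that $\mathfrak l\cap\mathrm{Hom}(Q,P)$ is closed under left multiplication by $\mathrm{End}(P)$. Likewise, $\mathfrak l\cap\mathrm{Hom}(P,Q)$ is closed under right multiplication.

The off-diagonal part of $b_k$ therefore gives $v\otimes dq_k|_Q\in\mathfrak l$ for every $v\in P$. The $dq_k$ span $W^*$, so $\mathrm{Hom}(Q,P)\subset\mathfrak l$.

Next apply (S3) to

$$[X_k,B_2]=3X_k(m_2)Y_2-2X_k(m_3)Y_1+3m_2[X_k,Y_2]+2(k-1)m_3X_k .$$

Take the off-diagonal part and remove its component in $\mathrm{Hom}(Q,P)$. With $\pi_Q$ the projection onto $Q$, we obtain

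$$3\,\pi_Q[X_k,Y_2]\otimes dm_2+2(k-1)\,\pi_QX_k\otimes dm_3\in\mathfrak l .$$

The forms $dm_2,dm_3$ vanish on $Q$ and are a basis of $P^*$. The vectors $\pi_QX_k$ with $k\ge2$ span $Q$. Right multiplication thus gives $\mathrm{Hom}(P,Q)\subset\mathfrak l$. The two off-diagonal blocks and $\mathfrak{sl}(P)$ generate $\mathfrak{sl}(W)$.

**Step 4: conclusion.** The field $X_k-\sum_j\psi_{kj}(y)Y_j$ vanishes at $y$, where its derivative is $\sum_jY_j\otimes d\psi_{kj}$. By (S4) this operator is traceless, so it lies in $\mathfrak{sl}(W)\subset\mathfrak l$. Hence $\sum_j\psi_{kj}(y)Y_j$ agrees to first order at $y$ with an element of $\mathfrak g$. By triangularity, the same holds for every $Y_k$, and so for $\Pi p(y)$ with $p$ any polynomial.

Choosing $p(y_i)=0$ and $p'(y_i)=-1$ for all $i$ proves (a). If the coordinates are distinct, then $W=H$. Step 1 gives all values, and $\mathfrak l\supset\mathfrak{sl}(H)+\mathbb R\,\mathrm{Id}_H$ gives all derivatives. This proves (b). ∎

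### S3 Local Density

We use two classical results. By Poincaré's linearization theorem, a real analytic vector field with a zero at which its derivative is the identity equals $E=\sum_i\zeta_i\partial_{\zeta_i}$ in suitable local analytic coordinates. We also use the following case of the Lie–Cartan classification [18]:

> An infinite-dimensional graded Lie algebra of polynomial vector fields on $\mathbb R^d$, $d\ge2$, that contains all affine fields consists either of all polynomial fields or of all polynomial fields with constant divergence.

Let $N\ge3$ and let $y$ have distinct coordinates. Take $Z$ from Lemma 2(a), and choose coordinates $\zeta$ centered at $y$ in which $-Z=E$. All the fields of $\mathfrak g$ extend holomorphically to one complex ball in these coordinates. Let $\bar{\mathfrak g}$ be their closure under locally uniform convergence on that ball. It is a real Lie algebra.

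**Homogeneous components.** Write $X\in\bar{\mathfrak g}$ as $\sum_{j\ge-1}X^{(j)}$, with $X^{(j)}$ homogeneous of degree $j+1$ in $\zeta$. Let $\lambda$ be a continuous real-linear functional that vanishes on $\bar{\mathfrak g}$. By Cauchy's estimates, $\lambda(X^{(j)})$ decays geometrically. Thus $\sum_je^{jt}\lambda(X^{(j)})$ is holomorphic in a half-plane $\operatorname{Re}t<t_0$ with $t_0>0$. Its derivatives at zero are $\lambda(\mathrm{ad}_E^nX)=0$, so all its coefficients vanish. By the Hahn–Banach theorem, $X^{(j)}\in\bar{\mathfrak g}$.

The fields of $\bar{\mathfrak g}$ that are polynomial in $\zeta$ therefore form a dense graded subalgebra $\mathfrak h$. By Lemma 2(b), it contains all affine fields.

**Infinite dimension.** At the point $(N-1,-1,\dots,-1)$ we have $Y_2=(N-2)Y_1$. There $q_{k+1}=(N-2)k\,q_k$, so no $q_k$ vanishes identically. Since $Y_1,Y_2$ are independent on a dense set, the $B_k$ are nonzero. They have distinct degrees in the original coordinates, so $\mathfrak g$ is infinite-dimensional. The same follows for $\mathfrak h$.

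**Divergence.** Suppose that all fields of $\mathfrak h$, and hence of $\mathfrak g$, have constant divergence with respect to $d\zeta$. Then all brackets have zero divergence. Since $[Y_1,Y_k]=(k-1)Y_k$, this applies to $Y_2,Y_3,Y_4$ and to $B_2$. Consequently

$$0=\operatorname{div}B_2=3Y_2(m_2)-2Y_1(m_3)-2m_3\operatorname{div}Y_1=-2m_3\operatorname{div}Y_1 .$$

As $m_3\not\equiv0$ for $N\ge3$, we get $\operatorname{div}Y_1=0$. All of $\mathfrak g$ is then divergence-free, which contradicts $E\in\mathfrak g$.

By the classification, $\mathfrak h$ contains every polynomial field in $\zeta$. Polynomial approximation and Cauchy's estimates give $C^2$-density on a smaller real ball. ∎

## References

1. D. Fasoli, A. Cattani, S. Panzeri. From local chaos to critical slowing down: a theory of the functional connectivity of small neural circuits. arXiv:1605.07383.
2. D. Fasoli, A. Cattani, S. Panzeri. The complexity of dynamics in small neural circuits. *PLoS Comput. Biol.* 12 (2016).
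3. A. K. Barreiro, J. N. Kutz, E. Shlizerman. Symmetries constrain dynamics in a family of balanced neural networks. arXiv:1602.05092.
4. R. Parker, A. K. Barreiro. Bifurcations of a neural network model with symmetry. arXiv:2201.02713.
5. V. A. Pliss. *Nonlocal Problems of the Theory of Oscillations.* Academic Press, 1966.
6. A. Lins Neto. On the number of solutions of the equation $dx/dt=\sum_{j=0}^na_j(t)x^j$, $0\le t\le1$, for which $x(0)=x(1)$. *Invent. Math.* 59 (1980).
7. G. Berkolaiko, M. Grinfeld. Multiplicity of periodic solutions in bistable equations. arXiv:cond-mat/0310735.
8. R. Xu, F. Khodabandehlou, C. Maes. Critical behavior of the driven Curie–Weiss model. arXiv:2607.05130.
9. R. Decker, V. W. Noonburg. A periodically forced Wilson–Cowan system with multiple attractors. *SIAM J. Math. Anal.* 44 (2012).
10. C. Hu, J. Chen. Seven limit cycles in a periodically forced three-zone equation. arXiv:2610.19586.
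11. S. Watanabe, S. H. Strogatz. Constants of motion for superconducting Josephson arrays. *Physica D* 74 (1994); S. A. Marvel, R. E. Mirollo, S. H. Strogatz. Identical phase oscillators with global sinusoidal coupling evolve by Möbius group action. *Chaos* 19 (2009).
12. J. R. Engelbrecht, R. Mirollo. Classification of attractors for systems of identical coupled Kuramoto oscillators. *Chaos* 24 (2014).
13. A. Agrachev, Yu. Sachkov. *Control Theory from the Geometric Viewpoint.* Springer, 2004.
14. A. Agrachev, A. Sarychev. Control in the spaces of ensembles of points. arXiv:1907.00905.
15. A. Agrachev, C. Letrouit. Generic controllability of equivariant systems and applications to particle systems and neural networks. arXiv:2404.08289.
16. F. Forstnerič. *Stein Manifolds and Holomorphic Mappings*, 2nd ed. Springer, 2017.
17. A. Aharony. Tricritical points in systems with random fields. *Phys. Rev. B* 18 (1978).
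18. I. M. Singer, S. Sternberg. The infinite groups of Lie and Cartan, Part I. *J. Analyse Math.* 15 (1965).
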